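# Amplitude bias in least-squares fits of power spectra: A short proof by dimensional analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted least-squares fits to an average of $n$ power spectra return the right shape but, in general, the wrong amplitude. Nørrelykke and Flyvbjerg found that the amplitude is multiplied by $1-2/n$ with experimental weights, by $1+1/n$ with theoretical weights, and by $1$ with constant or iterated weights. We obtain all these factors from one scaling identity and one completed square. They are values of a single expression, $1+q/n$, in which $q$ is found by counting units. Neither the gamma distribution nor any derivative of the fitted model is needed. A summation by parts then shows that the fit converges to the biased value as data accumulate, which the original derivation assumed.

## I. Introduction

The diffusion coefficient of a bead in optical tweezers, or of an atomic force microscope (AFM) cantilever, is commonly read off a least-squares fit to its thermal power spectrum. Nørrelykke and Flyvbjerg [1] showed that such a fit has a systematic error that does not shrink as more frequencies are included. Their main theorem concerns linear systems with additive noise. If $n$ spectra are averaged, the fitted amplitude is the true one times

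- $(n-2)/n$, for $n>2$, if the weights are the reciprocal sample standard deviations or the reciprocal sample means;
- $(n+1)/n$, if the weights are the reciprocal values of the model being fitted;
- $1$, if the weights are constant or are updated between successive fits.

Shape parameters are unaffected. For general data, a fit whose weights do not depend on the fit parameters is unbiased exactly when the data and the squared weights are uncorrelated.

The derivation in [1] obtains the gamma distribution of the averaged spectrum, computes its moments, and inserts them in stationarity equations that are worked out for each weighting in turn. It treats the sample standard deviation as proportional to the sample mean, although only their population counterparts are proportional. It also assumes that the fit has a non-random limit.

Here we treat all the weightings at once. The only property of a weight that enters the bias factor is how it changes with the unit of power. Standard deviations and means have the same unit, so they give the same factor.

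The tools are classical. Our scaling identity is the equipartition argument of statistical mechanics. It is also a form of Hudson's identity for exponential families [2], and it is closely related to the independence of the sum and the proportions of gamma variables [3]. Comparing sums of squares at two parameter values is the usual route to consistency in nonlinear regression [4]. Carroll and Cline [5] showed for linear regression that weights from a few replicates generally give inconsistent fits when errors are asymmetric, and they studied the heavy tails of such weights. Chiu [6] analyzed weighted and reweighted fits to periodograms. The amplitude bias has also been seen in simulated X-ray spectra [7], and it has a well-known analogue for Poisson counts [8]. Our contribution is the short, common proof.

The paper is arranged as follows. Sections II, III A, and III B derive the theorem in the sense of [1], where the limit of the fit is identified by taking expectation values. Section III C adds a proof of convergence. Appendix A checks integrability and treats standard-deviation weights at $n=3$, where the expectation values used in [1] are infinite. Appendix B applies the convergence result to the fit parameters. The maximum-likelihood formulas and error bars of [1] are separate results and are not discussed.

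## II. Statistical properties of the power spectrum

For linear, time-invariant dynamics driven by white or colored Gaussian noise, each Fourier component of the signal is a deterministic multiple of a Fourier component of white noise. At distinct positive frequencies the latter are independent circular complex Gaussians, whose squared moduli are exponentially distributed. Like [1], we neglect the leakage caused by the ends of the record.

The statistical model is therefore this. The data are independent exponential variables $y_{k,j}$ with expectation values $P_k>0$, where $k=1,\dots,K$ labels frequencies in increasing order and $j=1,\dots,n$ labels spectra. Their sample mean and sample standard deviation over $j$ are $\bar y_k$ and $s_k$. Brackets $\langle\cdot\rangle$ denote expectation values.

The fitted spectrum $P_k(\theta)$ is an amplitude $D>0$ times a function of the remaining parameters, the shape parameters. It equals $P_k$ at the true value $\theta^*$. An example is the Lorentzian

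$$
P_k(\theta)=\frac{D/(2\pi^2)}{f_c^2+f_k^2},\qquad \theta=(D,f_c). \tag{1}
$$

### A. A scaling identity

Fix one frequency and drop the index $k$. Let $H(y_1,\dots,y_n)\ge0$ have *degree* $q$, meaning that $H(\lambda y)=\lambda^qH(y)$ for $\lambda>0$. Suppose that $0<\langle H\rangle<\infty$. Rescaling the integration variables gives

$$
\int_{(0,\infty)^n}H(y)\,e^{-\beta n\bar y}\,\mathrm d^ny=C\,\beta^{-(n+q)},\qquad\beta>0,
$$

with $0<C<\infty$. A Laplace transform that is finite for all $\beta>0$ may be differentiated under the integral sign. At $\beta=1/P$ the exponential is proportional to the density of the data, so the logarithmic derivative there reads

$$
\frac{\langle\bar yH\rangle}{\langle H\rangle}=\Big(1+\frac qn\Big)P. \tag{2}
$$

Thus *weighting by any quantity of degree $q$ shifts the mean power by the fraction $q/n$.*

## III. Least-squares fitting

The fit minimizes

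$$
\chi^2(\theta)=\sum_{k=1}^K\,[\bar y_k-P_k(\theta)]^2\,w_k^2. \tag{3}
$$

### A. A criterion for bias

In this subsection the data $\bar y_k$ may have any distribution with $\langle\bar y_k\rangle=P_k=P_k(\theta^*)$. Up to terms independent of $\theta$, Eq. (3) equals $\sum_k(A_ku_k^2-2B_ku_k)$, where

$$
(A_k,B_k,u_k)=
\begin{cases}
\big(w_k^2,\ \bar y_kw_k^2,\ P_k(\theta)\big)&\text{if $w_k$ does not depend on $\theta$},\\[2pt]
\big(\bar y_k^2,\ \bar y_k,\ 1/P_k(\theta)\big)&\text{if } w_k=1/P_k(\theta).
\end{cases} \tag{4}
$$

Assume that $A_k$ and $B_k$ are integrable with $\langle A_k\rangle>0$, and put $m_k=\langle B_k\rangle/\langle A_k\rangle$. Suppose that some $\theta^\circ$ satisfies $u_k(\theta^\circ)=m_k$ for all $k$. This proviso is also made in [1], and we verify it for power spectra below. With $d_k=u_k(\theta)-m_k$, completing the square gives

$$
\chi^2(\theta)-\chi^2(\theta^\circ)=\sum_k\big[A_kd_k^2-2(B_k-m_kA_k)\,d_k\big]. \tag{5}
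$$

The second term has expectation value zero, so

$$
\big\langle\chi^2(\theta)-\chi^2(\theta^\circ)\big\rangle=\sum_k\langle A_k\rangle\,d_k^2\ \ge 0. \tag{6}
$$

Hence $\theta^\circ$ is a global minimizer of the expected misfit. It is the only one if different parameter values give different model curves. We call it the *target* of the fit.

The target is the quantity $\theta_n^*$ by which bias is measured in [1]. Indeed, for a differentiable model the averaged stationarity equations are $\sum_k\langle A_k\rangle d_k\,\partial_\theta u_k=0$, and $\theta_n^*$ is their term-by-term solution $d_k=0$.

In both cases of Eq. (4), the condition $u_k(\theta^\circ)=m_k$ says that

$$
P_k(\theta^\circ)=\frac{\langle\bar y_kH_k\rangle}{\langle H_k\rangle}
=P_k+\frac{\operatorname{cov}(\bar y_k,H_k)}{\langle H_k\rangle}, \tag{7}
$$

with $H_k=w_k^2$ in the first case and $H_k=\bar y_k$ in the second. This proves the general criterion: *for weights independent of $\theta$, the target is the true curve if and only if $\bar y_k$ and $w_k^2$ are uncorrelated for every $k$.*

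### B. Results for power spectra

For power spectra, Eq. (2) evaluates the ratio in Eq. (7):

$$
P_k(\theta^\circ)=c\,P_k,\qquad c=1+q/n. \tag{8}
$$

The factor $c$ is the same at all frequencies. So $\theta^\circ$ exists: multiply the true amplitude by $c$ and keep the true shape parameters. It remains to read off the degree $q$.

| Weighting | $w_k$ | $H_k$ | $q$ | $c$ |
|---|---|---|---|---|
| Experimental standard deviation, $n>2$ | $1/s_k$ | $s_k^{-2}$ | $-2$ | $(n-2)/n$ |
| Experimental average, $n>2$ | $1/\bar y_k$ | $\bar y_k^{-2}$ | $-2$ | $(n-2)/n$ |
| Theoretical | $1/P_k(\theta)$ | $\bar y_k$ | $1$ | $(n+1)/n$ |
| Constant | $1$ | $1$ | $0$ | $1$ |
| Iterated | $w_k(\theta')$ | $w_k^2(\theta')$ | $0$ | $1$ |

In the last row, $\theta'$ is the result of the previous fit. Here, as in [1], it is treated as non-random. The next subsection lets it depend on the data.

Appendix A shows that $\langle H_k\rangle$ is finite throughout the table, except in the first row at $n=3$. For that case it proves directly that the fit converges to the tabulated value.

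This is the theorem of [1]: *least-squares fitting multiplies the amplitude by the factor $c$ in the table and leaves the shape parameters unbiased. Dividing the fitted amplitude by $c$ removes the bias.*

### C. Convergence of the fit

So far we have needed no regularity of the model. With a mild condition, Eq. (5) also shows that the actual fit approaches its target as $K\to\infty$ with $n$ fixed.

Let $\hat\theta$ minimize $\chi^2$ over a set $\Theta$ that contains $\theta^\circ$. Put $r_k(\theta)=P_k(\theta)/P_k$. Put $a_k=1$ in the first three rows of the table, and $a_k=(w_kP_k)^2$ in the last two. For a sequence $h_1,\dots,h_K$, define

$$
\|h\|=\max_k|h_k|+\sum_{k<K}|h_{k+1}-h_k|,
$$

and note that $\|gh\|\le\|g\|\,\|h\|$. We assume that there is a constant $M$ such that

$$
\|r(\theta)\|,\ \|1/r(\theta)\|,\ \|a\|,\ \|1/a\|\ \le M\qquad\text{for all $K$ and all }\theta,\theta'\in\Theta. \tag{9}
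$$

Appendix B verifies this for smooth positive spectra on a fixed frequency band, with $\Theta$ compact.

Let $\xi_k$ be independent and identically distributed with mean zero. Summation by parts gives

$$
\Big|\sum_{k\le K}\xi_kh_k\Big|\le\|h\|\,\max_{l\le K}|\xi_1+\dots+\xi_l|. \tag{10}
$$

By the strong law of large numbers, the maximum is $o(K)$ in probability. The inequality holds for each realization, so $h$ may depend on the data.

Now measure the power at each frequency in units of $P_k$, and take the factor $a_k$ out of the $k$th term of Eq. (5). The pairs $(A_k,B_k)$ then become independent and identically distributed; in the last two rows they are $(1,\bar y_k/P_k)$. Also, $(u_k,m_k)$ becomes $(r_k,c)$, or $(1/r_k,1/c)$ for theoretical weights. We write $m$ for the common value of $m_k$.

At $\theta=\hat\theta$ the left-hand side of Eq. (5) is at most zero. Therefore

$$
\langle A_1\rangle\sum_ka_kd_k^2\ \le\ \sum_k\big(\langle A_1\rangle-A_k\big)\,a_kd_k^2+2\sum_k(B_k-mA_k)\,a_kd_k. \tag{11}
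$$

Equation (9) bounds $\|ad^2\|$ and $\|ad\|$ by constants, so both sums on the right are $o(K)$ in probability by Eq. (10). On the left, $a_k\ge1/M$, and $|d_k|$ is either $|r_k-c|$ or $|r_k-c|/(cr_k)\ge|r_k-c|/(cM)$. Consequently,

$$
\frac1K\sum_{k=1}^K\Big(\frac{P_k(\hat\theta)}{P_k}-c\Big)^2\longrightarrow0\quad\text{in probability}. \tag{12}
$$

That is, *under condition (9) the fitted spectrum converges to $c$ times the true one.* For iterated weights this holds for every iterate and for any fixed point, whether or not the iteration converges.

## IV. Summary and Conclusion

1. For all five weightings, completing the square shows that the fit aims at a weighted mean of the data, Eq. (7). The correlation criterion follows immediately.
2. For power spectra, scaling fixes that mean at $1+q/n$ times the true power. The factors of [1] are the cases $q=-2$, $1$, and $0$.
3. The factor does not depend on frequency, so only the amplitude is biased.
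4. Other weightings need no new calculation. For instance, the reciprocal sample range and the reciprocal sample median both give $1-2/n$ whenever $\langle w_k^2\rangle$ is finite.
5. The convergence assumed in [1] follows, under condition (9), from the same completed square.

## Appendix A: Integrability, and the case of three spectra

Only the first two rows of the table need checking. Take $P=1$, and recall that $|v|^{-2}$ is locally integrable in three or more dimensions.

The vector $y$ has a bounded density and $n\bar y\ge|y|$. Hence $\langle\bar y^{-2}\rangle<\infty$ for $n\ge3$.

The residual vector $\rho=(y_j-\bar y)_j$ lies in a space of dimension $n-1$, and $s^2=|\rho|^2/(n-1)$. The pair $(\bar y,\rho)$ has density $\sqrt n\,e^{-n\bar y}$ on the set where all $y_j>0$. Thus $\rho$ has a bounded density, and $\langle s^{-2}\rangle<\infty$ for $n\ge4$.

Now let $n=3$, with $A=1/s^2$ and $B=\bar y/s^2$. Write either of these as $U=\bar y^{\,p}/s^2$, with $p=0$ or $1$. At fixed $\bar y=x>0$, the event $U>t$ confines $\rho$ to a disc about the origin of area $2\pi x^p/t$. For large $t$, all $y_j$ are positive throughout this disc. By dominated convergence,

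$$
t\Pr(U>t)\longrightarrow\alpha_p\equiv2\pi\sqrt3\int_0^\infty x^pe^{-3x}\,\mathrm dx, \tag{A1}
$$

and $t\Pr(U>t)\le\alpha_p$ for all $t>0$. So $\langle A\rangle$ and $\langle B\rangle$ are infinite, but their tails have the ratio $\alpha_1/\alpha_0=1/3$.

We use the standard truncation argument for the weak law of large numbers. Put $b=K\ln K$ and $U_k'=\min(U_k,b)$. The probability that $U'_k\ne U_k$ for some $k\le K$ is at most $\alpha_p/\ln K$. Integrating the tail gives

$$
\langle U'\rangle=(\alpha_p+o(1))\ln K,\qquad\langle U'^2\rangle\le2\alpha_pb.
$$

Kolmogorov's inequality states that the partial sums of independent centered variables leave $[-x,x]$ with probability at most their total variance divided by $x^2$. Applied to $U_k'-\langle U'\rangle$ with $x=\varepsilon b$, it gives the bound $2\alpha_p/(\varepsilon^2\ln K)$, which tends to zero. Hence

$$
\max_{l\le K}\Big|\sum_{k\le l}(U_k-\alpha_p\ln K)\Big|=o(K\ln K)\quad\text{in probability}. \tag{A2}
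$$

Let $\theta^\circ$ have the true shape and one third of the true amplitude. Equations (5) and (11) are purely algebraic, so they hold with $m=1/3$ and with $\alpha_0\ln K$ in place of $\langle A_1\rangle$. By Eq. (A2), the partial sums of $\alpha_0\ln K-A_k$ and of $B_k-A_k/3$ are uniformly $o(K\ln K)$ in probability. Apply the inequality (10) and divide by $K\ln K$. This gives Eq. (12) with $c=1/3=(n-2)/n$.

## Appendix B: Convergence of the fit parameters

Two ways of letting $K\to\infty$ are considered in [1]. The results of Sections III A and III B hold for any set of frequencies, so they apply to both. Equation (12) adds the following.

*Increasing measurement time.* Let the frequencies be equally spaced and fill a fixed closed band, and let $\Theta$ be compact. Suppose that the model $P_f(\theta)$ is positive, and that it and its $f$-derivative are jointly continuous in $(f,\theta)$. Suppose the same of $w_f(\theta)$ if the weights are iterated. These conditions hold for the Lorentzian and the AFM spectrum with positive parameters, aliased or not.

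The four functions in Eq. (9) are then uniformly bounded with uniformly bounded $f$-derivatives, so Eq. (9) holds. For hydrodynamic spectra on a band that reaches $f=0$, the same argument applies with derivatives taken with respect to $\sqrt f$.

As a function of $\theta$, the average in Eq. (12) is a Riemann sum. It converges uniformly to the band average $J(\theta)$ of $(P_f(\theta)/P_f-c)^2$, so $J(\hat\theta)\to0$ in probability. If different parameters give different spectra on the band, the continuous function $J$ vanishes only at $\theta^\circ$. Since $\Theta$ is compact,

$$
\hat\theta\to\theta^\circ\ \text{ in probability},\qquad\langle\hat\theta\rangle\to\theta^\circ. \tag{B1}
$$

Thus, for all five weightings, $\langle\hat D\rangle\to cD^*$ and the bias of every shape parameter tends to zero.

*Increasing sampling frequency.* Take the Lorentzian (1), with $f_k=k\,\Delta f$ for fixed $\Delta f$ and with $\Theta$ a compact subset of $(0,\infty)^2$. Then

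$$
r_k(\theta)=\frac{D}{D^*}\,\frac{f_c^{*2}+f_k^2}{f_c^2+f_k^2}
$$

is monotone in $k$, is bounded away from zero and infinity, and tends to $D/D^*$ uniformly on $\Theta$. So Eq. (9) holds for experimental and theoretical weights, and for the iterated weights $1/P_k(\theta')$, though not for constant weights. Where it holds, Eq. (12) gives $\hat D\to cD^*$ in probability.

In this limit no method can determine $f_c$ consistently. At $D=D^*$ we have $r_k-1=O(k^{-2})$, so the relative entropy between the data distributions for two corner frequencies, $n\sum_k(\ln r_k+1/r_k-1)$, stays bounded. The statement that $f_c$ is unbiased then refers to the target of the fit, Eq. (8).
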